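# How Much Penalty Does the POT Second-order Parameter Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-corrected estimators of the stable tail dependence function break down when the estimate of the Peaks-Over-Threshold (POT) second-order parameter falls near zero. Zou (2024) guards against this with a penalty and a cutoff, but the available theory does not distinguish the penalized estimator from the unpenalized one. This paper determines what the penalty does. When bias and noise are comparable and the cutoff is removed, Zou's estimator lies within $\epsilon$ of zero with probability $\exp\{-(c+o(1))\epsilon^{-3/2}\}$. This paper identifies $c$ and finds the corresponding law for every convex decreasing penalty with infinite slope at zero. It then shows that Zou's penalty keeps every moment of the normalized bias-corrected error bounded, with no cutoff and whether or not the bias dominates. Logarithmic penalties are critical: they control moments up to an explicit order, and weaker penalties control none.

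## 1 Introduction

A cure can be worse than the disease, and a bias correction can be worse than the bias. We study when this happens for the stable tail dependence function $L$ (Huang, 1992). Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$ with continuous marginal distribution functions $F_j$. Put $U_i^{(j)}=1-F_j(X_i^{(j)})$ and
$$L_t(y)=t\,\mathbb P\big(U_1^{(j)}\le y_j/t\text{ for some }j\big),\qquad t>0,\quad y\in[0,\infty)^d.$$

**Assumption 1.1** (Tail expansion). There are functions $L,M$ and positive regularly varying functions $\alpha,\beta$, with indices $\rho<0$ and $\rho'<0$, such that for every $T>0$,
$$\sup_{y\in[0,T]^d}|L_t(y)-L(y)-\alpha(t)M(y)|=O(\alpha(t)\beta(t)),\qquad t\to\infty.$$

This follows from the third-order condition of Fougères et al. (2015) and Zou (2024) with negative indices. It implies $L(ay)=aL(y)$ and $M(ay)=a^{1-\rho}M(y)$. For $z>0$, the empirical estimator is
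$$\widehat L_z(x)=z^{-1}\#\{i:\text{ for some }j,\ X_i^{(j)}\text{ is among the }\lfloor zx_j\rfloor\text{ largest values in coordinate }j\},$$
and by continuity $\widehat L_\infty=0$. Fix $a_0\in(0,1)$. Given a working value $r$ of $\rho$, the dot estimator of Fougères et al. (2015) at level $m$ is
$$\mathring L_m(x,r)=\widehat L_{ma_0}(x)-\widehat L_{mb(|r|)}(x)+\widehat L_m(x),\qquad b(s)=(1+a_0^s)^{1/s},$$
with $b(0)=\infty$ and $b(\infty)=1$. The leading bias cancels at $r=\rho$. However, $b$ is decreasing and
$$\sqrt{a_0}\,2^{1/s}\le b(s)\le 2^{1/s},\tag{1.1}$$
so a value $r$ near zero multiplies the bias by a factor of order $2^{|\rho/r|}$.

This blow-up led Zou (2024) to estimate $\rho$ by least squares with a penalty, following a block maxima estimator of Zou et al. (2021). The penalty is $\eta/|r|$ times the smallest residual sum of squares. Simulations favor this estimator. Its consistency theorem, however, holds equally for $\eta=0$, and it confines the search to an interval $[K',K'']\subset(-\infty,0)$ known to contain $\rho$. We therefore ask how strongly the penalty itself repels the estimate from zero, and whether this is enough to offset (1.1).

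Theorem 2.1 gives the exact logarithmic probability of an estimate near zero. Theorems 2.2 and 2.3 turn it into a sharp criterion for bounded moments. In particular, Zou's penalty makes both cutoffs unnecessary. All results concern the actual rank-based estimators.

The theory of estimating $\rho$ in Fougères et al. (2015), Beirlant et al. (2016) and Zou (2024) assumes that the bias dominates the noise, and it gives convergence in probability or in distribution. For the tail index, Zhou (2026) allows weak bias and builds confidence sets by inverting tests over a known compact range of $\rho$. Beirlant et al. (2019) penalize the size of the bias rather than its exponent. To our knowledge, neither the repulsion law nor the moment criterion has been considered before. A loose analogue is Fuller's (1977) modification of the limited information estimator, which also restores moments. Our Gaussian tools are the shifted small ball inequalities (Kuelbs et al., 1994; Li and Shao, 2001). Ratios of Gaussian measures of narrow cones are studied for another purpose by Lambley et al. (2026).

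Section 2 states the results, first for $\rho$ and then for $L$. Section 3 discusses particular penalties and the choice of thresholds. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminaries

Fix $x\in(0,\infty)^d$, write $\dot L_j=\partial_jL(x)$, and let $k=k_n$ be the level used to estimate $\rho$. Assumption 1.1 and the next two assumptions are in force throughout.

**Assumption 2.1** (Smoothness and non-degeneracy). The function $L$ and its bivariate margins are $C^2$ on the open positive orthants, $M$ is differentiable at $x$, and
$$\sigma^2:=\sum_{j=1}^d x_j\dot L_j(1-\dot L_j)>0.$$

**Assumption 2.2** (Speed of $k$). $k\to\infty$, $k/n\to0$, and $\sqrt k\,\alpha(n/k)\beta(n/k)=O(k^{-c})$ for some $c>0$.

*Remark 2.1.* The condition $\sigma>0$ excludes tail independence and perfect tail dependence. The last part of Assumption 2.2 is automatic when $\sqrt k\,\alpha(n/k)$ is bounded. The standardized bias
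$$\lambda_n=\sqrt k\,\alpha(n/k)M(x)$$
is allowed to diverge, stay bounded or vanish.

Let $W_L$ be the continuous centered Gaussian process with covariance $L(y)+L(y')-L(y\vee y')$. With $\mathbf e_j$ the $j$th unit vector, set
$$Z(a)=W_L(ax)-\sum_j\dot L_jW_L(ax_j\mathbf e_j).$$
Let $f$ be a positive continuous probability density on $A=[a_\wedge,a_\vee]\subset(0,\infty)$. Define
$$S=\sigma\int_A\frac{\sqrt{f(a)}}a\,da,\qquad \varpi^2=\min_{b_0,b_1}\int_A(\log^2a-b_0-b_1\log a)^2f(a)\,da,$$
$$V=\inf\Big\{\operatorname{Var}\int_A\phi(a)\frac{Z(a)}a\,da:\ \phi\in L^2(A),\ \int_A\phi=0,\ \int_A\phi(a)\log a\,da=1\Big\}.$$
Lemma A.2 shows that $0<V<\infty$. The constant in our results is
$$\Gamma=\frac{S}{\varpi\sqrt V}.$$
It depends only on $L$, $x$ and $f$.

### 2.2 Penalized estimator of $\rho$

**Definition 2.1.** A *penalty* is a convex, non-increasing $C^1$ function $p:(0,\infty)\to[0,\infty)$, extended to $[0,\infty]$ by limits. It is *steep* if $p'(0+)=-\infty$. Let $h_s(a)=(a^s-1)/s$, with $h_0=\log$, and let $w_i=\int_Af(a)\mathbf 1\{\lfloor ka\rfloor=i\}\,da$. Put
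$$RSS(s)=\min_{b_0,b_1}\sum_iw_i\big[\widehat L_i(x)-b_0-b_1h_s(i/k)\big]^2,$$
with $RSS(\infty)$ defined as a limit. The cutoffs $-\infty\le K'\le\rho\le K''\le0$ may depend on $n$. Let $\hat\rho=\hat\rho(x)$ be any measurable minimizer over $r\in[K',K'']$ of
$$RSS(|r|)+p(|r|)\min_{K'\le r'\le K''}RSS(|r'|),$$
where $0\cdot\infty=0$.

Zou's estimator with weights $w_i$ is the case $p(s)=\eta/s$ and $-\infty<K'<K''<0$. The choice $K'=-\infty$, $K''=0$ requires no knowledge of $\rho$. The next result explains why the usual asymptotics cannot detect the penalty.

**Proposition 2.1.** Suppose that $|\lambda_n|\to\infty$, and let $\tilde\rho$ be the estimator with $p=0$. For every penalty and all cutoffs,
$$\hat\rho-\rho=O_{\mathbb P}(|\lambda_n|^{-1}),\qquad \hat\rho-\tilde\rho=O_{\mathbb P}(\lambda_n^{-2}).$$

**Theorem 2.1** (Repulsion from zero).

(i) There is $c_0>0$ with the following property. Let $p$ be steep, $0<\epsilon=\epsilon_n\to0$ and $|K''|\le\epsilon$. Put
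$$\tau=1/|p'(\epsilon)|,\qquad D=\sqrt{2\tau(\epsilon-|K''|)+\tau^2}.\tag{2.1}$$
If $D\ge k^{-c_0}$ and $\lambda_n^2D\to0$, then
$$D\log\mathbb P(|\hat\rho|\le\epsilon)\to-\Gamma.$$

(ii) If $p$ is not steep and $\lambda_n$ is bounded, there are $u,c>0$ such that $\mathbb P(\hat\rho=K'')\ge c$ for all large $n$ and all $|K''|\le u$.

Substituting $\tau=\epsilon^2/\eta$ gives the following.

**Corollary 2.1.** Let $p(s)=\eta/s$ with $\eta>0$. Under the conditions of Theorem 2.1(i),
$$\log\mathbb P(|\hat\rho|\le\epsilon)\sim-\Gamma\sqrt{\eta/2}\;\epsilon^{-3/2}\quad\text{if }K''=0,$$
$$\log\mathbb P(\hat\rho=K'')\sim-\Gamma\eta\,\epsilon^{-2}\quad\text{if }K''=-\epsilon.$$

*Remark 2.2.* The idea behind the proof is as follows. The penalty is proportional to the residual sum of squares, so only a nearly perfect fit can overcome it. The centered path $a\mapsto\widehat L_{\lfloor ka\rfloor}(x)$ must lie within an angle of order $D$ of a nearly logarithmic trend. On the scale of log-probabilities, a trend of size $z$ costs about $z^2$. Keeping locally Brownian noise below $Dz$ costs about $(Dz)^{-2}$. The smallest total cost is of order $1/D$.

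### 2.3 Estimation of $L$

Assume from now on that
$$\theta=\lim_{s\downarrow0}s|p'(s)|\in[0,\infty]$$
exists. Zou's penalty has $\theta=\infty$. As in Zou (2024), let $\hat\rho^{\rm agg}$ be the average of $\hat\rho(y)$ over a finite set $\mathcal X_\rho\subset(0,\infty)^d$. We require Assumption 2.1 at each of its points.

**Theorem 2.2** (Bounded moments without cutoffs). Suppose that $\theta=\infty$, $m\to\infty$ and $m\le k$. Suppose also that either $M(x)=0$ or $M$ has no zero in $\mathcal X_\rho$, which always holds for $\mathcal X_\rho=\{x\}$. Then, for every $q>0$,
$$\limsup_{n\to\infty}\ \sup_{-\infty\le K'\le\rho\le K''\le0}\mathbb E\big|\sqrt m\{\mathring L_m(x,\hat\rho^{\rm agg})-L(x)\}\big|^q<\infty.$$

For example, the mean squared error is $O(1/k)$ for $m=k=n^\vartheta$ and every $0<\vartheta<2|\rho+\rho'|/(1+2|\rho+\rho'|)$. This range includes sequences with dominant, comparable and negligible bias.

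The condition $\theta=\infty$ is necessary. Write $\mathcal E_n=\sqrt k\{\mathring L_k(x,\hat\rho)-L(x)\}$.

**Theorem 2.3** (Critical moment). Suppose that $\lambda_n\to\lambda\in\mathbb R\setminus\{0\}$.

(i) Let $p$ be steep, $\theta<\infty$ and $K''=0$. Put
$$q^*=\frac{\Gamma}{|\rho|\log2}\cdot\frac{\theta}{\sqrt{1+2\theta}}.$$
Then $\mathbb E|\mathcal E_n|^q$ is bounded for $0<q<q^*$ and tends to infinity for $q>q^*$.

(ii) Suppose that $p$ is not steep, for instance $p=0$. If $K''=0$, then $\mathring L_k(x,\hat\rho)$ is inconsistent. Moreover, there is $c>0$ such that, for every fixed $K''<0$ close enough to zero,
$$\liminf_{n\to\infty}\mathbb E\,\mathcal E_n^2\ge c\,4^{|\rho/K''|}.$$

Thus, as the cutoff approaches zero, the normalized risk grows at least exponentially in $1/|K''|$ when $\eta=0$ and stays bounded for every $\eta>0$. We do not decide the boundary case $q=q^*$.

*Remark 2.3.* Both theorems remain true when the dot estimator is truncated to $[\max_jx_j,\sum_jx_j]$, as is usual in practice.

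## 3 Examples

### 3.1 Penalties

Table 1 applies the theorems with $K''=0$ and $\lambda_n\to\lambda\in\mathbb R\setminus\{0\}$.

| $p(s)$ | $\theta$ | $-\log\mathbb P(\lvert\hat\rho\rvert\le\epsilon)$ | Bounded moments of $\mathcal E_n$ |
|---|---|---|---|
| $0$ | $0$ | bounded | none |
| $\eta e^{-\sqrt s}$ | $0$ | $\sim\frac12\Gamma\eta\,\epsilon^{-1/2}$ | none |
| $\eta\log(1+1/s)$ | $\eta$ | $\sim\Gamma\eta(1+2\eta)^{-1/2}\epsilon^{-1}$ | below $q^*$, but not above |
| $\eta/s$ | $\infty$ | $\sim\Gamma\sqrt{\eta/2}\,\epsilon^{-3/2}$ | all |

*Table 1: Four penalties and their effects.*

For the logarithmic penalty, put $\chi=2|\rho|\log2/\Gamma$. The mean squared error is $O(1/k)$ when $\eta>\chi^2+\chi\sqrt{1+\chi^2}$ and is of larger order when $\eta$ is below this value. The safe range of $\eta$ therefore depends on the unknown $\rho$. For Zou's penalty, every $\eta>0$ gives the order $1/k$.

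### 3.2 Thresholds

Definition 2.1 uses all thresholds in a range, whereas the simulations in Zou (2024) use twenty thresholds and a cutoff. With a fixed number of thresholds, the cutoff cannot be dropped.

**Proposition 3.1.** Let $RSS$ use only the thresholds $\lfloor ka_1\rfloor,\dots,\lfloor ka_N\rfloor$, for fixed distinct $a_1,\dots,a_N\in A$ with $N\ge3$ and fixed positive weights. Suppose that $p(s)=\eta/s$ with $\eta>0$, $K''=0$ and $\lambda_n\to\lambda\in\mathbb R\setminus\{0\}$. Then $\mathbb E|\mathcal E_n|^q\to\infty$ for every $q>0$.

## A Technical Proofs

Write $s_0=|\rho|$, $s_-=|K''|$, $s_+=|K'|$, $\hat s=|\hat\rho|$ and $a_{(n)}=\lfloor ka\rfloor/k$. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the cutoffs.

Let $H$ be the mean-zero subspace of $L^2(A,f(a)\,da)$, and let a bar denote centering. For $s\in\mathbb R$, put $v_s=\bar h_s/\|\bar h_s\|$. Define $v_{n,s}$ in the same way from $a\mapsto h_s(a_{(n)})$, and let $v_{n,\infty}=\lim_{s\to\infty}v_{n,s}$. Let $Y_n,G,g,g_n\in H$ be the centered versions of
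$$\sqrt k\,\widehat L_{\lfloor ka\rfloor}(x),\qquad Z(a)/a,\qquad a^{s_0},\qquad a_{(n)}^{s_0},$$
and put $e_n=Y_n-\lambda_ng_n$. Then
$$k\,RSS(s)=\operatorname{dist}^2(Y_n,\mathbb Rv_{n,s}).$$
Since $h_s(a)=\log a+\frac s2\log^2a+O(s^2)$,
$$\kappa:=\|v_0'\|=\varpi/(2\|\bar h_0\|).\tag{A.1}$$

The linearization in the first lemma follows the usual route; compare Bücher et al. (2026). We need a version with the leading bias subtracted.

**Lemma A.1.** There is $c_1\in(0,1/2)$ such that, for large $n$, the sample can be coupled with a copy of $Z$ so that
$$\sup_{a\in A}\Big|\sqrt k\{\widehat L_{\lfloor ka\rfloor}(x)-L(x)\}-\lambda_na_{(n)}^{s_0}-Z(a)/a\Big|\le k^{-c_1}$$
with probability at least $1-\exp(-k^{c_1})$. On this event, $\|e_n-G\|\le k^{-c_1}$ and $\|Y_n-\lambda_ng-G\|\le2k^{-c_1}$. All moments of $\|e_n\|$ are bounded.

*Proof.* By Assumption 2.2 and regular variation, there is $\iota\in(0,1/30]$ such that $k/n$, $\alpha(n/k)$ and $\sqrt k\,\alpha(n/k)\beta(n/k)$ are all $O(k^{-30\iota})$. Call an event negligible if its probability is at most $Ck^C\exp(-ck^{2\iota})$. Put $T=a_\vee\max_jx_j+1$ and
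$$\widetilde L(y)=k^{-1}\#\{i:U_i^{(j)}\le ky_j/n\text{ for some }j\},\qquad W_n=\sqrt k(\widetilde L-L_{n/k}).$$

The increment $W_n(y)-W_n(y')$ is a sum of independent terms bounded by $2k^{-1/2}$, with total variance at most $|y-y'|_1$. Apply Bernstein's inequality on a grid of mesh $1/k$. Between grid points, use that $\widetilde L$ is monotone and $L_{n/k}$ is Lipschitz. Outside a negligible event,
$$|W_n(y)-W_n(y')|\le Ck^\iota(|y-y'|_1+k^{-1/2})^{1/2}\quad\text{for all }y,y'\in[0,T]^d.\tag{A.2}$$

Let $y=ax$ with $a\in[a_\wedge/2,a_\vee]$. Let $\hat y_j$ be $n/k$ times the $\lfloor ky_j\rfloor$th smallest $U_i^{(j)}$. Then $\widehat L_k(y)=\widetilde L(\hat y)$. Under (A.2) we have $\hat y_j\le T$, because $\widetilde L(T\mathbf e_j)=T+o(1)$, and
$$\sqrt k(\hat y_j-y_j)=-W_n(\hat y_j\mathbf e_j)+O(k^{-1/2})=O(k^\iota).$$
Apply Assumption 1.1 at $\hat y$ and expand $L$ around $y$. Differentiability of $M$ at $x$ and homogeneity give $|M(\hat y)-M(y)|\le C|\hat y-y|_1$. Therefore, uniformly in $a$,
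$$\sqrt k\{\widehat L_k-L-\alpha(n/k)M\}(ax)=Z_n(a)+O\big(k^{3\iota/2-1/4}+k^{2\iota-1/2}+k^{-29\iota}\big),$$
where $Z_n(a)=W_n(ax)-\sum_j\dot L_jW_n(ax_j\mathbf e_j)$. The remainder is $O(k^{-\iota})$.

Take $N=\lceil k^{4\iota}\rceil$ equally spaced values of $a$. Between neighboring values, $Z_n$ oscillates by $O(k^{-\iota})$ under (A.2). The same holds for $Z$ outside a negligible event, by $\operatorname{Var}\{Z(a)-Z(a')\}\le C|a-a'|$, Dudley's bound and Gaussian concentration.

We use the theorem of Zaitsev (1987), combined with Strassen's theorem. For each $t>0$, a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $B$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most
$$CN^{5/2}\exp\{-t/(CN^{5/2}B)\},$$
where $C$ is absolute. Apply this to the grid values of $Z_n$, with $B=C\sqrt{N/k}$ and $t=k^{-\iota}$. The exceptional event is negligible because $1/2-13\iota\ge2\iota$.

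Finally,
$$\operatorname{Cov}(W_n(y),W_n(y'))=L_{n/k}(y)+L_{n/k}(y')-L_{n/k}(y\vee y')+O(k/n).$$
So the grid covariance matrices of $Z_n$ and $Z$ differ by $O(k^{-26\iota})$ in operator norm, and their square roots differ by $O(k^{-13\iota})$. Generate both Gaussian vectors from one standard normal vector, whose norm is at most $N$ outside a negligible event. Gluing the couplings gives $\sup_a|Z_n-Z|=O(k^{-\iota})$ outside a negligible event.

The first claim follows with $c_1=\iota/2$, since $\widehat L_{ka}(x)=a^{-1}\widehat L_k(ax)$. The others follow from $|\lambda_n|\|g_n-g\|=O(k^{-1/2})$ and the deterministic bound $\|e_n\|\le C\sqrt k$. ∎

We take $c_0=c_1/3$. Let
$$\|h\|_*=\sup\{\langle h,\psi\rangle:\psi\in H,\ \operatorname{Var}\langle G,\psi\rangle\le1\}$$
be the Cameron–Martin norm of $G$.

**Lemma A.2.** For $h\in C^1(A)$, we have $c\|h'\|_{L^2(A)}\le\|\bar h\|_*\le C\|h'\|_{L^2(A)}$. Moreover, $S\|v_0\|_*/2=\kappa\Gamma$ and
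$$\log\mathbb P(\|G\|\le r)\sim-\frac{S^2}{8r^2},\qquad r\downarrow0.\tag{A.3}$$

*Proof.* Use the spectral representation $L(y)=\mathbb E\max_jy_j\Theta_j$, with bounded $\Theta_j\ge0$ of mean one. Put $\xi_j=x_j\Theta_j$, let $j^*$ be the first index maximizing $\xi_j$, and set $\gamma_j=\mathbf 1\{j^*=j\}-\dot L_j$. The covariance of $W_L$ equals $\mathbb E\min(\max_jy_j\Theta_j,\max_jy_j'\Theta_j)$. Hence
$$\operatorname{Cov}(Z(a),Z(a'))=\sum_{j,l}\mathbb E[\gamma_j\gamma_l\min(a\xi_j,a'\xi_l)].$$
Since $e^{-|t|/2}$ has Fourier transform $(1/4+\omega^2)^{-1}$, the process $e^{-t/2}Z(e^t)$ is stationary with spectral density
$$\frac{\varphi(\omega)}{2\pi(1/4+\omega^2)},\qquad \varphi(\omega)=\mathbb E\Big|\sum_j\gamma_j\xi_j^{1/2+i\omega}\Big|^2.\tag{A.4}$$

We claim that $\varphi(\omega)\to\sigma^2$ as $|\omega|\to\infty$. The diagonal terms sum to $\sigma^2$, because $\mathbb E[\Theta_j\mathbf 1\{j^*=j\}]=\dot L_j$. For $j\ne l$, the function $z\mapsto\mathbb E[\Theta_j\mathbf 1\{\Theta_l\le z\Theta_j\}]$ is a partial derivative of a bivariate margin of $L$, so it is $C^1$ on $(0,\infty)$. Thus $\log(\xi_j/\xi_l)$ has an absolutely continuous law on $\{\xi_j\xi_l>0\}$. The off-diagonal terms therefore tend to zero by the Riemann–Lebesgue lemma.

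Let $J=\log A$, and define an operator $\mathcal T$ on $L^2(J)$ by
$$\langle u,\mathcal Tu\rangle=\frac1{2\pi}\int|\hat u(\omega)|^2\varphi(\omega)\,d\omega.$$
The operator $\mathcal T-\sigma^2I$ is compact, because $J$ is bounded and $\varphi-\sigma^2$ is continuous and vanishes at infinity. Also $\mathcal T$ is injective, because $\hat u$ is entire and $\varphi(\omega)>0$ for large $|\omega|$. Hence $\mathcal T$ has a bounded inverse.

For $\psi\in H$, put $\Psi(a)=\int_{a_\wedge}^a\psi f$ and $u(t)=e^{-t/2}\Psi(e^t)$. These $u$ vanish at the ends of $J$ and are dense in $L^2(J)$. We have $\langle G,\psi\rangle=\int_Je^{-t/2}Z(e^t)(u'+u/2)\,dt$. By (A.4) and integration by parts,
$$\operatorname{Var}\langle G,\psi\rangle=\langle u,\mathcal Tu\rangle,\qquad \langle\bar h,\psi\rangle=-\int_Je^{3t/2}h'(e^t)u(t)\,dt.$$
This proves the norm comparison. By definition $\|\bar h_0\|_*^2=1/V$, so (A.1) gives $S\|v_0\|_*/2=\kappa\Gamma$.

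Next,
$$\frac{\int_Ju^2}{\|\psi\|^2}=\frac{\int_A\Psi^2a^{-2}\,da}{\int_A(\Psi')^2f^{-1}\,da}.$$
By Weyl's law for the Dirichlet Sturm–Liouville problem, the $j$th largest eigenvalue of this quotient is asymptotic to $(\pi j)^{-2}(\int_A\sqrt f/a\,da)^2$. For each $\zeta>0$, compactness gives $|\langle u,\mathcal Tu\rangle-\sigma^2\int u^2|\le\zeta\int u^2$ on a subspace of finite codimension. By the min–max principle, the covariance eigenvalues of $G$ satisfy $\Lambda_j\sim S^2/(\pi j)^2$. Therefore, as $t\to\infty$,
$$\log\mathbb Ee^{-t\|G\|^2}=-\tfrac12\sum_j\log(1+2t\Lambda_j)\sim-S\sqrt{t/2}.$$
De Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9) says that, for $\xi\ge0$, the relation $\log\mathbb Ee^{-t\xi}\sim-2\sqrt{Bt}$ is equivalent to $\log\mathbb P(\xi\le v)\sim-B/v$ as $v\downarrow0$. This gives (A.3). ∎

Define the cone $\mathcal C_n(t,\delta)=\{y\in H:\operatorname{dist}(y,\mathbb Rv_{n,t})\le\delta\|y\|\}$.

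**Lemma A.3.** Let $\delta=\delta_n\to0$, with $\delta\ge k^{-2c_0}$ and $\lambda_n^2\delta\to0$. Let $I_n$ be nonempty closed intervals, possibly single points, that shrink to $0$. Then
$$\delta\log\mathbb P\Big(Y_n\in\bigcup_{t\in I_n}\mathcal C_n(t,\delta)\Big)\to-\kappa\Gamma.$$
The same holds with the origin removed from the cones.

*Proof.* The Cameron–Martin formula and symmetry give
$$\mathbb P(\|G-h\|\le r)\ge e^{-\|h\|_*^2/2}\,\mathbb P(\|G\|\le r).\tag{A.5}$$
For $\phi\in H$, we have $\langle\phi,G\rangle\ge\langle\phi,h\rangle-r\|\phi\|$ on the same ball. Tilting by $e^{\langle\phi,G\rangle}$ shifts the Gaussian law, and by Anderson's inequality a shifted ball has no more mass than a centered one. Hence
$$\mathbb P(\|G-h\|\le r)\le e^{-\langle\phi,h\rangle+r\|\phi\|+\operatorname{Var}\langle\phi,G\rangle/2}\,\mathbb P(\|G\|\le r).\tag{A.6}$$
Put $Y=\lambda_ng+G$. The coupling error in Lemma A.1 is $o(\delta)$. Its failure probability can be ignored, since $\delta k^{c_1}\to\infty$. Also $\|v_{n,t}-v_t\|=O(1/k)$ for $|t|\le1$.

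*Lower bound.* Fix $z>0$ and $\zeta\in(0,1)$, and take $t\in I_n$. For large $n$, on the coupling event,
$$\|Y-z\delta^{-1/2}v_t\|\le(1-\zeta)z\delta^{1/2}$$
implies $0\ne Y_n\in\mathcal C_n(t,\delta)$. By Lemma A.2, $\delta\|z\delta^{-1/2}v_t-\lambda_ng\|_*^2\to z^2\|v_0\|_*^2$. So (A.3) and (A.5) bound the lower limit from below by
$$-\frac{z^2\|v_0\|_*^2}2-\frac{S^2}{8(1-\zeta)^2z^2}.$$
Let $\zeta\to0$ and optimize over $z$. The result is $-S\|v_0\|_*/2=-\kappa\Gamma$.

*Upper bound.* By Gaussian concentration, there is $z_0$ with $\mathbb P(\|Y_n\|>z_0\delta^{-1/2})\le e^{-2\kappa\Gamma/\delta}$ for large $n$. Fix $\zeta>0$, and place a grid of mesh $\delta^2$ on $[-z_0,z_0]\times I_n$. It has $O(\delta^{-4})$ points. Suppose that $Y_n$ lies in one of the cones, that $\|Y_n\|\le z_0\delta^{-1/2}$, and that the coupling holds. Then some grid point $(z,t)$ satisfies
$$\|Y-z\delta^{-1/2}v_t\|\le(|z|+\zeta)\delta^{1/2}.$$

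Choose $\psi$ with $\operatorname{Var}\langle\psi,G\rangle=1$ and $\ell:=\langle\psi,v_0\rangle\ge\|v_0\|_*-\zeta$. Apply (A.6) with $\phi=\ell z\delta^{-1/2}\psi$. Uniformly over the grid, the last event has log-probability at most
$$-\frac1\delta\Big\{\frac{\ell^2z^2}2+\frac{S^2}{8(|z|+\zeta)^2}+o(1)\Big\}.$$
Take a union bound. As $\zeta\to0$, the infimum over $z$ of the first two terms in braces tends to $\kappa\Gamma$. ∎

We now turn to the minimization. If $Y_n\ne0$, put
$$y=Y_n/\|Y_n\|,\qquad Q(s)=1-\langle y,v_{n,s}\rangle^2,\qquad R=\min_{[s_-,s_+]}Q.$$
Then $\hat s$ minimizes $Q+Rp$ over $[s_-,s_+]$. We need two facts, for $t\in\{0,s_0\}$:
$$Q''(s)\to2\|v_t'\|^2>0\quad\text{as }n\to\infty,\ s\to t,\ y\to\pm v_t,\tag{A.7}$$
$$\operatorname{dist}(v_{n,t},\mathbb Rv_{n,s})\ge c\min(|s-t|,1)\quad\text{for all }s\in[0,\infty]\text{ and large }n.\tag{A.8}$$

To prove them, note that $v_{n,s}\to v_s$ with all $s$-derivatives, locally uniformly. Also $\langle v_s,v_s'\rangle=0$ and $\langle v_s,v_s''\rangle=-\|v_s'\|^2$. Moreover $v_s'\neq0$, because $1,h_s,\partial_sh_s$ are linearly independent. This proves (A.7), and it proves (A.8) for $s$ near $t$. Linear independence of $1,h_s,h_t$ for $s\ne t$ extends (A.8) to bounded $s$. Finally, when $n,s\to\infty$, the $L^2$-normalized function $a_{(n)}^s$ concentrates at $a_\vee$, so it tends weakly to zero. Then $v_{n,s}$ also tends weakly to zero, and the distance in (A.8) tends to one.

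**Lemma A.4.** (a) For every penalty and large $n$,
$$|\lambda_n|\min(|\hat s-s_0|,1)\le C\|e_n\|.$$

Now let $p$ be steep and $\zeta\in(0,1)$. For large $n$, small $\epsilon>0$ and $s_-\le\epsilon$, with $\tau$ and $D$ as in (2.1):

(b) If $\hat s\le\epsilon$, then $Y_n\in\mathcal C_n(t,(1+\zeta)\kappa D)$ for some $t\in[-\tau,\epsilon]$.

(c) If $0\ne Y_n\in\mathcal C_n(s_--\tau,(1-\zeta)\kappa D)$, then $\hat s\le\epsilon$.

*Proof.* (a) Comparing the criterion at $\hat s$ and at $s_0$ gives
$$\operatorname{dist}^2(Y_n,\mathbb Rv_{n,\hat s})\le(1+p(s_0))\|e_n\|^2.$$
Hence $|\lambda_n|\operatorname{dist}(g_n,\mathbb Rv_{n,\hat s})\le C\|e_n\|$. Now use (A.8).

In the remaining parts, $o(1)$ refers to $n\to\infty$ and $\epsilon\to0$, uniformly in the data and the cutoffs. Steepness gives $\tau\to0$.

(b) If $Y_n=0$ or $R=0$, take $t=\hat s$. Otherwise steepness gives $\hat s>0$. Let $\tilde s$ minimize $Q$ over $[s_-,s_+]$. Comparing the criterion at the two points gives $p(\hat s)\le p(\tilde s)$, so $s_-\le\tilde s\le\hat s$. The criterion has a non-negative right derivative at $\hat s$. By convexity of $p$,
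$$Q(\tilde s)=R\le\tau Q'(\hat s)\le C\tau.$$
Thus $y$ is within $o(1)$ of $\pm v_0$, and $Q''=2\kappa^2+o(1)$ on $[-\tau,\epsilon]$. Taylor's formula yields
$$\begin{aligned}Q(\tilde s-\tau)&=R-\tau Q'(\tilde s)+(\kappa^2+o(1))\tau^2\\&\le\tau\{Q'(\hat s)-Q'(\tilde s)\}+(\kappa^2+o(1))\tau^2\le(\kappa^2+o(1))D^2.\end{aligned}$$
Take $t=\tilde s-\tau$.

(c) Again $y$ is within $o(1)$ of $\pm v_0$. Taylor's formula at $s_-$ gives
$$\tau Q'(\epsilon)-Q(s_-)=(\kappa^2+o(1))D^2-Q(s_--\tau)>0.$$
So $R<\tau Q'(\epsilon)$, which means that the criterion has a positive derivative at $\epsilon$. By (A.7), it is convex on $(0,s_1]$ for a fixed small $s_1$. It therefore has no minimizer in $(\epsilon,s_1]$.

By (A.8), the criterion is at least $c$ on $[s_1,\infty]$. Its value at $\epsilon$ is $o(1)$, because $Q(\epsilon)=o(1)$, $R<\tau Q'(\epsilon)=o(\tau)$ and $p(\epsilon)\le p(1)+1/\tau$. Hence $\hat s\le\epsilon$. ∎

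*Proof of Proposition 2.1.* Lemmas A.1 and A.4(a) give the first claim, for both $\hat s$ and $\tilde s=|\tilde\rho|$. Also $R=O_{\mathbb P}(\lambda_n^{-2})$. By (A.7), with probability tending to one, $Q''\ge c$ between $\hat s$ and $\tilde s$. Work on this event.

If $\hat s<\tilde s$, both points would minimize $Q$, which is impossible. If $\hat s>\tilde s$, the one-sided optimality conditions give $Q'(\tilde s)\ge0$ and $Q'(\hat s)\le R|p'(\hat s)|$. So $0\le\hat s-\tilde s\le R|p'(\hat s)|/c$. ∎

*Proof of Theorem 2.1.* (i) Combine Lemma A.4(b) and (c) with Lemma A.3, taking $\delta=(1\pm\zeta)\kappa D$. Then let $\zeta\to0$.

(ii) Here $p$ and $p'$ are bounded. By (A.7) and (A.8), there is a small $s_1>0$ such that, for large $n$ and $y$ near $v_0$,
$$\kappa^2\le Q''\le3\kappa^2\text{ on }[-s_1,s_1],\qquad Q\ge c\text{ on }[s_1,\infty].$$
Fix a small $u>0$. If $y=v_{n,-u}$, then $Q(-u)=Q'(-u)=0$. Consequently, for all $y$ in a fixed small neighborhood of $v_{-u}$ and large $n$,
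$$Q'\ge\kappa^2u/2\text{ on }[0,s_1],\qquad Q\le7\kappa^2u^2\text{ on }[0,u].$$
If $s_-\le u$, then $R\le7\kappa^2u^2$. For small enough $u$, the criterion is thus strictly increasing on $[s_-,s_1]$ and smaller than $c$ at $s_-$. Hence $\hat s=s_-$. By Lemma A.1, Lemma A.2 and (A.5), the probability that $y$ lies in this neighborhood is bounded away from zero. ∎

The next bound places no restriction on $\lambda_n$.

**Lemma A.5.** Let $p$ be steep and $\tau=1/|p'(\epsilon)|$. For large $n$, small $\epsilon>0$ and all cutoffs,
$$\mathbb P(\hat s\le\epsilon)\le Ce^{-c/\delta},\qquad\delta=\max\{\sqrt{2\epsilon\tau+\tau^2},\,k^{-c_0}\}.$$

*Proof.* If $\hat s\le\epsilon\le s_0/2$, Lemma A.4(a) gives $\|Y_n\|\le C\|e_n\|$. By Lemma A.1 and Gaussian concentration, we may discard an event of probability at most $Ce^{-c/\delta}$ and assume that the coupling holds and $\|Y_n\|\le\delta^{-1/2}$.

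By Lemma A.4(b), $\lambda_ng+G$ then lies within $C\delta^{1/2}$ of the set $\{zv_t:|z|\le\delta^{-1/2},\ |t|\le1\}$. It thus belongs to one of $O(\delta^{-2})$ fixed balls of radius $C\delta^{1/2}$. Each ball has probability at most $Ce^{-c/\delta}$, by Anderson's inequality and (A.3). ∎

For $m\to\infty$ with $m\le k$, put $\mu_n=\sqrt m\,\alpha(n/m)M(x)$ and $\nu=|\rho|+|\rho'|+1$. With $L_0=0$, define
$$B(b)=\sqrt m\{L_{n/(mb)}(x)-L(x)\},\qquad\mathcal B(b)=B(a_0)+B(1)-B(b),$$
$$\mathcal N=\sup_{b\ge a_0}\sqrt m\,|\widehat L_{mb}(x)-L_{n/(mb)}(x)|.$$
Then $|\mathcal B|\le C\sqrt m$, and for every $r\in[-\infty,0]$,
$$\big|\sqrt m\{\mathring L_m(x,r)-L(x)\}-\mathcal B(b(|r|))\big|\le3\mathcal N.\tag{A.9}$$

**Lemma A.6.** All moments of $\mathcal N$ are bounded. Uniformly for $b$ in compact subsets of $[1,\infty)$,
$$\mathcal B(b)=\mu_n\{b(s_0)^{s_0}-b^{s_0}\}+o(1).\tag{A.10}$$
For each $\zeta>0$, large $n$ and all $b\ge1$,
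$$|\mathcal B(b)|\le C(1+|\mu_n|)b^\nu,\qquad|\mathcal B(b)|\le C_\zeta\sqrt m\,\alpha(n/m)b^{s_0+\zeta}.\tag{A.11}$$

*Proof.* Let $N_j(z)=\#\{i:U_i^{(j)}\le zx_j/n\}$, and let $N_0(z)$ count the union of these $d$ sets. Replacing the $j$th set by the corresponding set defined by ranks changes at most $|N_j(z)-\mathbb EN_j(z)|+1$ indices. Therefore
$$z|\widehat L_z(x)-L_{n/z}(x)|\le d+\sum_{j=0}^d|N_j(z)-\mathbb EN_j(z)|.$$
Each $N_j/n$ is a univariate empirical distribution function, and $\mathbb EN_j(z)\le Cz$. Condition on $N_j(z')$ and use the Dvoretzky–Kiefer–Wolfowitz inequality together with binomial moment bounds. For $z'\ge1$, this gives
$$\Big\|\sup_{z\le z'}|N_j(z)-\mathbb EN_j(z)|\Big\|_{L^q}\le C_q\sqrt{z'}.$$
Summing over dyadic ranges of $b$ yields $\|\mathcal N\|_{L^q}\le C_q\sum_{l\ge0}2^{-l/2}$ for $q\ge1$.

Since $m\le k$, Potter's bounds and Assumption 2.2 give $\sqrt m\,\alpha(n/m)\beta(n/m)\to0$. Now (A.10) follows from $L_{t/b}(x)=b^{-1}L_t(bx)$, Assumption 1.1 and $b(s_0)^{s_0}=1+a_0^{s_0}$.

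Fix a large $t_0$. If $n/(mb)\ge t_0$, then (A.11) follows from Assumption 1.1 and Potter's bounds. Otherwise, Potter's bounds show that $\alpha(n/m)\beta(n/m)b^\nu$ and $\alpha(n/m)b^{s_0+\zeta}$ are bounded away from zero. Then (A.11) follows from $|\mathcal B|\le C\sqrt m$. ∎

*Proof of Theorem 2.2.* Put $\bar s=|\hat\rho^{\rm agg}|$ and $\hat b=b(\bar s)$. Let $e$ be the maximum of $\|e_n\|$ over the points of $\mathcal X_\rho$. By Potter's bounds and the condition on $M$, we have $|\mu_n|\le C\sqrt k\,\alpha(n/k)|M(y)|$ for every $y\in\mathcal X_\rho$. Lemma A.4(a) thus gives
$$|\mu_n|\min(|\bar s-s_0|,1)\le Ce.$$
If $|\bar s-s_0|\le\min(1,s_0/2)$, then (A.10) yields $|\mathcal B(\hat b)|\le C(1+e)$. Otherwise $|\mu_n|\le Ce$, and we use (A.11). Since also $|\mathcal B|\le C\sqrt k$, in both cases
$$|\mathcal B(\hat b)|\le C(1+e)\min(\hat b,k)^\nu.$$

By (1.1), $\hat b>z$ implies $|\hat\rho(y)|\le\log2/\log z$ for some $y\in\mathcal X_\rho$. Because $\theta=\infty$, we have $\sqrt{2\epsilon\tau+\tau^2}=o(\epsilon)$. So Lemma A.5 gives, for every $l>0$,
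$$\mathbb P(\hat b>z)\le C_lz^{-l},\qquad1\le z\le k.$$
All moments of $\min(\hat b,k)$ are therefore bounded, uniformly in the cutoffs. The theorem follows from the Cauchy–Schwarz inequality, (A.9) and Lemmas A.1 and A.6. ∎

*Proof of Theorem 2.3.* Take $m=k$ and $\hat b=b(\hat s)$. By (A.9) and Lemma A.6, it suffices to prove the moment claims for $\mathcal B(\hat b)$.

(i) By (1.1), $\{\hat b\ge z\}=\{\hat s\le\epsilon\}$, where $\epsilon\sim\log2/\log z$ as $z\to\infty$. Also $\epsilon/D\to\theta/\sqrt{1+2\theta}$. For large $z\le k^{1/s_0}$ we thus have $D\ge c/\log k$. Theorem 2.1(i) applies along every subsequence and every such choice of $z\to\infty$. Hence, for each $\zeta>0$, there is $z_0$ such that for large $n$,
$$z^{-s_0q^*-\zeta}\le\mathbb P(\hat b\ge z)\le z^{-s_0q^*+\zeta},\qquad z_0\le z\le k^{1/s_0}.\tag{A.12}$$

Since $\sqrt k\,\alpha(n/k)$ is bounded, (A.11) gives $|\mathcal B(\hat b)|\le C\min(\hat b,k^{1/s_0})^{s_0+\zeta}$. Taking $\zeta$ small proves boundedness for $q<q^*$.

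For the converse, fix a large $z$. By Lemma A.5, there is a fixed $z'>z$ with
$$\limsup_n\mathbb P(\hat b>z')\le\tfrac12z^{-s_0q^*-\zeta}.$$
On $\{z\le\hat b\le z'\}$, (A.10) gives $|\mathcal B(\hat b)|\ge|\lambda|z^{s_0}/2$ for large $n$. Therefore
$$\liminf_n\mathbb E|\mathcal B(\hat b)|^q\ge c\,z^{s_0(q-q^*)-\zeta}.$$
For $q>q^*$, take $\zeta$ small and let $z\to\infty$.

(ii) By Theorem 2.1(ii), $\mathbb P(\hat\rho=K'')\ge c$. Since $\mathring L_k(x,0)\to2L(x)\neq L(x)$ in probability, the estimator is inconsistent when $K''=0$. For fixed $K''<0$ near zero, (A.10) and (1.1) give $\lim_n|\mathcal B(b(|K''|))|\ge c\,2^{|\rho/K''|}$. This proves the second claim. ∎

*Proof of Remark 2.3.* Since $\sigma>0$, some $\dot L_j$ lies in $(0,1)$. Hence $L(x)=\sum_jx_j\dot L_j<\sum_jx_j$. Also $L(x)>x_j$ for every $j$. Otherwise $x$ would minimize $L(y)-y_j$, the gradient of $L$ at $x$ would be $\mathbf e_j$, and $\sigma$ would vanish.

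Truncation thus replaces a normalized absolute error $E$ by a number between $\min(E,c\sqrt m)$ and $E$. The upper bounds and the inconsistency are unaffected. So are the moment lower bounds, because they were obtained on events where $\mathcal B(\hat b)$ is bounded in $n$. ∎

*Proof of Proposition 3.1.* Replace $f(a)\,da$ by the normalized discrete weights, so that $\dim H=N-1$. Lemma A.1 still applies, because it holds in the supremum norm.

A non-zero combination of $1,h_s,h_t$ with $s\ne t$, or of $1,h_s,\partial_sh_s$, has at most two positive zeros. As $n,s\to\infty$, the vector $v_{n,s}$ tends to the normalized centered indicator of the largest $a_i$. This differs from $\pm v_t$, because $v_t$ is strictly monotone and $N\ge3$. Hence (A.7), (A.8) and Lemma A.4 remain valid.

The spectral density (A.4) is positive for large $|\omega|$, so $(Z(a_1),\dots,Z(a_N))$ is non-singular. Thus $Y_n$ converges in law to a Gaussian vector with a positive continuous density on $H$. Lemma A.4(c) and (b) give, respectively,
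$$\liminf_n\mathbb P(\hat s\le\epsilon)\ge c\,\epsilon^{3(N-2)/2}\quad\text{for small }\epsilon,\qquad\lim_{\epsilon\downarrow0}\limsup_n\mathbb P(\hat s\le\epsilon)=0.$$
Repeating the converse part of the proof of Theorem 2.3(i) with these two bounds, we obtain
$$\liminf_n\mathbb E|\mathcal B(\hat b)|^q\ge c\,z^{qs_0}(\log z)^{-3(N-2)/2}$$
for every large $z$. Let $z\to\infty$. ∎
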